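# Independent Q-Learning in Potential Games: From Two Players to Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether ordinary $\varepsilon$-greedy Q-learning finds Nash equilibria in potential games. Each player sees only its own payoff and updates the value of the action it played, with a constant step size $\alpha$. We show that the answer depends on the number of players. In every generic two-player ordinal potential game, and from any initial values, the greedy actions form a pure Nash equilibrium in all but a fraction $\varepsilon^{\Omega(1/\alpha)}$ of the rounds. On the other hand, there are generic three-player exact potential games whose unique pure equilibrium is greedy in an arbitrarily small fraction of the rounds, although it is strict and maximizes the potential. For fixed $\alpha$, this fraction tends to zero with $\varepsilon$. Both results hold for all sufficiently small $\alpha$ and $\varepsilon$, with no relation imposed between them.

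## 1 Introduction

Potential games (Monderer and Shapley, 1996) are a standard setting for multi-agent learning. They include congestion games, common-payoff games and the prisoner's dilemma. Every sequence of unilateral improvements in such a game is finite, and many learning rules exploit this structure. Log-linear learning, for example, concentrates on the maximizers of an exact potential (Blume, 1993; Marden and Shamma, 2012).

A more widely used rule is Independent Q-Learning (IQL), in which each player runs single-agent Q-learning and ignores the others (Claus and Boutilier, 1998). IQL does not follow improvement paths. A player compares a fresh estimate for its current action with stale estimates for the others, so it may abandon a best response merely because an opponent has lowered its payoff. Convergence results for broad classes of games have therefore modified the algorithm. One line of work uses smooth action selection and divides each update by the probability of the chosen action (Leslie and Collins, 2005; Coucheney et al., 2015). Another freezes the policies during long estimation phases (Arslan and Yüksel, 2017; Yongacoglu et al., 2023; Martucci et al., 2026).

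For the unmodified $\varepsilon$-greedy algorithm, the evidence is mixed. Continuous-time models predict persistent non-equilibrium play even in the prisoner's dilemma (Wunder et al., 2010; Banchio and Mantegazza, 2022), and simulations show cycles in congestion games (Carissimo et al., 2025). Analyses that fix $\alpha$ and let $\varepsilon\to0$ instead select the Nash equilibrium in particular two-player games. Waltman and Kaymak (2007) treat the prisoner's dilemma with $\alpha=1$, and Dolgopolov (2024) allows any step size. Xu and Zhao (2026) treat symmetric Bertrand-style games with values on a finite grid, and report an extension to other competition games.

To our knowledge, it has remained open whether IQL spends most of its time at equilibrium in potential games, even with two players. Our contributions are as follows:

- We give a positive answer for every two-player ordinal potential game in which each player's payoffs are distinct (Theorem 1). There is no restriction on the number of actions, the number of equilibria or the initial values. The result concerns the exact real-valued process and is uniform over small $\alpha$ and $\varepsilon$. It therefore also covers the regime $\alpha\ll\varepsilon$ of the continuous-time models.
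- We give a negative answer for three players (Theorem 2). The counterexample is a $2\times2\times3$ exact potential game. The failure occurs from all initial values and survives small changes of the payoffs. In particular, the unique pure equilibrium is not stochastically stable.

The proofs compare the time needed to reach a set with the time needed to leave it, as in Ellison (2000), and use a continuum version of the resistances of Young (1993). Xu and Zhao (2026) observed in their games that repeated cycles of play erode stale values, and Banchio and Mantegazza (2022) studied the motion of values along ties. We combine these two effects through a penalized maximization in the spirit of Ekeland (1974).

Throughout, payoffs are deterministic and the update is undiscounted. Our theorems thus do not contain that of Xu and Zhao, which allows discounting, large step sizes and certain payoff ties.

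## 2 Background

A game has players $1,\dots,N$. Player $k$ has a finite action set $A_k$ with at least two elements and a payoff function $u_k:A\to\mathbb R$, where $A=\prod_kA_k$. We write $a=(a_k,a_{-k})$ for an action profile and $(v)_+$ for $\max\{v,0\}$.

### 2.1 Potential Games

**Definition 1 (Potential Game).** A function $\Phi:A\to\mathbb R$ is an *ordinal potential* if
$$u_k(b,a_{-k})-u_k(a)\qquad\text{and}\qquad\Phi(b,a_{-k})-\Phi(a)$$
have the same sign for all $k$, $a\in A$ and $b\in A_k$. It is an *exact potential* if these differences are always equal.

**Definition 2 (Nash Equilibrium).** A profile is a *pure Nash equilibrium* if no player gains by deviating alone. It is *strict* if every such deviation causes a loss.

### 2.2 Independent Q-Learning

A *table* $x$ assigns a real entry $x_k(d)$ to each player $k$ and action $d\in A_k$. We use the following notation.

- $V_k(x)$ is the largest entry of player $k$.
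- $f_k(x)$, the *floor* of player $k$, is its second largest entry, counted with multiplicity.
- $T_k(x)$ is the set of actions attaining $V_k(x)$, and $T(x)=\prod_kT_k(x)$.
- Player $k$ is *tied* if $V_k(x)=f_k(x)$.

The *greedy profile* $g(x)\in T(x)$ is selected by a fixed tie-breaking order.

Fix $\alpha,\varepsilon\in(0,1)$ and an initial table $Q^0$. In round $n$, each player independently *explores* with probability $\varepsilon$, in which case it draws an action uniformly. Otherwise it plays its part of $g(Q^n)$. If the resulting profile is $a$, then
$$Q_k^{n+1}(a_k)=(1-\alpha)Q_k^n(a_k)+\alpha u_k(a)\quad\text{for each }k,\tag{1}$$
and all other entries stay unchanged.

A round is *quiet* if nobody explores. Almost surely, the fraction of rounds that are not quiet is at most $N\varepsilon$, and every finite sequence of profiles is played infinitely often.

### 2.3 Long-Run Frequencies

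For events $E_n$, let $\operatorname{freq}(E_n)=\limsup_{m\to\infty}\frac1m\sum_{n<m}\mathbf 1_{E_n}$. Both theorems use the following bound.

**Lemma 1.** Let $G\subseteq G'\subseteq X$ be Borel sets of tables. Suppose that the process almost surely enters $X$ and cannot leave it. Let $\tau$ be the hitting time of $G$. Assume that:

1. $\mathbb E_x(1-\varepsilon)^\tau\ge h>0$ for every $x\in X$;
2. from every $x\in G$, the tables $Q^0,\dots,Q^{m-1}$ all lie in $G'$ with probability at least $1/2$.

Then $\mathbb E_x\tau\le1/(\varepsilon h)$ on $X$, and $\operatorname{freq}(Q^n\notin G')\le2/(\varepsilon hm)$ almost surely.

**Proof:** Cut time into blocks with independent auxiliary lengths $\zeta$, where $\Pr(\zeta>n)=(1-\varepsilon)^n$. Each block has mean length $1/\varepsilon$ and contains a visit to $G$ with conditional probability at least $h$. This bounds $\mathbb E_x\tau$. By the Markov property, $\tau$ then has geometric tails, uniformly on $X$.

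Now cut time into cycles. A cycle waits until $G$ is hit, and then continues until $G'$ is left or $m$ further rounds have passed. Its conditional expected length is at least $m/2$. Its conditional expected number of rounds outside $G'$ is at most $1/(\varepsilon h)$. The strong law for martingale differences with bounded variances completes the proof. $\square$

## 3 Q-Learning with Two Players

In this section $N=2$, and we make two assumptions.

**Assumption 1.** The game has an ordinal potential $\Phi$.

**Assumption 2.** For each player $k$, the numbers $u_k(a)$, $a\in A$, are distinct.

Assumption 2 is a genericity condition, and it makes every pure equilibrium strict. An increasing affine change of one player's payoffs and entries does not affect play, so we normalize all payoffs to lie in $(0,1)$. The process then almost surely enters the cube $X$ of tables with entries in $[0,1]$, and cannot leave it. All tables in Lemmas 2–7 and Propositions 1–2 belong to $X$.

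The letters $k,l$ denote the two players in either order, as do $i,j$. We take $A_1$ and $A_2$ disjoint. We can then write $x(d)$ for an entry, and list the two actions of a profile in either order. The *security level* of $d\in A_k$ is $\underline u(d)=\min_cu_k(d,c)$.

Let $\Delta>0$ be the smallest loss caused by a unilateral deviation from a pure equilibrium. For each pure equilibrium $z$, define the table $x^z$ by $x^z(d)=u_k(d,z_l)$ for $d\in A_k$. Let $G$ and $G'$ consist of the tables in $X$ within sup-distance $\Delta/8$ and $\Delta/3$, respectively, of some $x^z$. On $G'$, the greedy profile is an equilibrium.

### 3.1 Resistance of a Table

With $\tau$ the hitting time of $G$, put
$$R_{\alpha,\varepsilon}(x)=\min\Big\{1,\ \frac{\alpha\log\mathbb E_x(1-\varepsilon)^\tau}{\log\varepsilon}\Big\},$$
with value $1$ if the expectation is zero.

**Definition 3 (Resistance).** The resistance of $x\in X$ is
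$$R(x)=\limsup_{(\alpha,\varepsilon,x')\to(0,0,x)}R_{\alpha,\varepsilon}(x').$$

The function $R:X\to[0,1]$ is upper semicontinuous, and $R(x^z)=0$. Our aim is to prove that $R$ vanishes everywhere.

We compare resistances as follows. If an event $E$ is determined at a stopping time $\nu$, call $\mathbb E[(1-\varepsilon)^\nu;E]$ its *weight*. Take a sequence $(\alpha,\varepsilon,x')$ attaining $R(x)$. Suppose that along it we have events of weight at least $\varepsilon^{(\beta+o(1))/\alpha}$, where $\beta\ge0$. The strong Markov property gives
$$R_{\alpha,\varepsilon}(x')\le\beta+o(1)+\sup_{y'}R_{\alpha,\varepsilon}(y'),$$
where $y'$ ranges over the values of $Q^\nu$ on $E$. Choosing near-maximizers and passing to a subsequence, we obtain
$$R(x)\le\beta+R(y)\quad\text{for some limit }y\text{ of such values.}\tag{2}$$
A run of $O(1/\alpha)$ quiet rounds has weight $\varepsilon^{o(1)/\alpha}$, so it allows $\beta=0$.

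For a profile $p$ and $t\in[0,\infty]$, let $x^{p,t}$ be obtained from $x$ by replacing, for both $k$, the entry $x(p_k)$ by
$$u_k(p)+e^{-t}\big(x(p_k)-u_k(p)\big).$$
We say that $x$ *rests at* $a$ if $T(x)=\{a\}$ and $x(a_k)=u_k(a)$ for both $k$.

**Lemma 2.** The following hold.

(a) *Forcing.* $R(x)\le2t+R(x^{p,t})$ for every profile $p$ and finite $t$.

(b) *Waiting.* If $T(x^{p,t'})=\{p\}$ for all $t'\in(0,t)$, where $0<t\le\infty$, then $R(x)\le R(x^{p,t})$.

(c) *Testing.* Let $x$ rest at $a$, and let $d\in A_k\setminus\{a_k\}$. Obtain $y$ by moving the entry of $d$ to any point between $x(d)$ and $u_k(d,a_l)$, endpoints included, with $y(d)\le u_k(a)$. Then $R(x)\le R(y)$.

(d) *Sliding.* Suppose that $T_k(x)=\{c\}$, player $l$ is tied, and $u_l(d,c)<V_l(x)$ for all $d\in T_l(x)$. Then there is a table $y$, agreeing with $x$ outside $T_1(x)\cup T_2(x)$, such that
$$R(y)\ge R(x),\quad T(y)=T(x),\quad f_l(y)<f_l(x),\quad y(c)\ge\min\Big\{x(c),\min_{q\in T(x)}u_k(q)\Big\}.$$

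**Proof:** (a) Let both players explore and draw $p$ for $\lceil t/\alpha\rceil$ rounds. This event has weight $\varepsilon^{(2t+o(1))/\alpha}$, so (2) applies.

(b) Let $0<t_1<t_2<t$. Part (a) gives $R(x)\le2t_1+R(x^{p,t_1})$. A run of quiet rounds gives $R(x^{p,t_1})\le R(x^{p,t_2})$. Let $t_1\to0$ and $t_2\to t$, and use upper semicontinuity.

(c) By upper semicontinuity, we may assume that $y(d)<u_k(a)$ and that $y(d)=u_k(d,a_l)+e^{-t}(x(d)-u_k(d,a_l))$ with $t$ finite. Consider $\lceil t/\alpha\rceil$ successive blocks. Each consists of at least $\ell=\lceil1/\varepsilon\rceil$ quiet rounds, followed by a round in which $k$ alone explores and draws $d$. One block has weight
$$\sum_{n\ge\ell}(1-\varepsilon)^{3n+2}\,\varepsilon/|A_k|,$$
which is bounded away from zero for $\varepsilon\le1/2$. The total weight is thus $\varepsilon^{o(1)/\alpha}$.

While $a$ is greedy, the entry of $a_k$ stays within $o(1)$ of $u_k(a)$. The entry of $a_l$ differs from $u_l(a)$ by at most
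$$o(1)+\frac{\alpha}{1-(1-\alpha)^\ell}\le o(1)+\alpha+\frac1\ell.$$
Hence $a$ remains greedy throughout, and the final tables converge to $y$.

(d) Run $\lceil t/\alpha\rceil$ quiet rounds, with $t>0$ small and fixed. Entries move by at most $t+o(1)$, so only profiles of $T(x)$ are played. Each round lowers a largest entry of player $l$ by an amount between $\gamma\alpha$ and $\alpha$, for a constant $\gamma>0$. The entries in $T_l(x)$ therefore stay within $o(1)$ of one another, and their sum falls by at least $\gamma t$. The entry of $c$ is a convex combination of its initial value and payoffs $u_k(q)$ with $q\in T(x)$. Now apply (2). $\square$

To *push* an action $d$ means to force the profile at which $d$ earns $\underline u(d)$. If $x(d)>\underline u(d)$, then pushing $d$ for a small time $\delta$ lowers its entry by at least $\gamma\delta$, for some $\gamma>0$. It also changes one entry of the other player by $O(\delta)$.

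Let $\phi(x)=\max_{p\in T(x)}\Phi(p)$, and say that a maximizer *leads* $x$. The function $\phi$ is upper semicontinuous, because $T(x')\subseteq T(x)$ for $x'$ near $x$. If $p$ leads $x$, then $p_l$ is the unique best response to $p_k$ within $T_l(x)$.

**Lemma 3.** Suppose that $p$ leads $x$, at most one player is tied, and $p\in T(x^{p,t})$ for some $t\in[0,\infty]$. Then $R(x)\le R(x^{p,t})$.

**Proof:** Assume $t>0$. Each margin $x^{p,t'}(p_k)-f_k(x)$ is constant or strictly monotone in $t'$, and is nonnegative at $0$ and $t$. It is therefore positive on $(0,t)$ unless it is identically zero. Lemma 2(b) covers every case except that of a tied player $l$ with $u_l(p)=V_l(x)$.

In that case, every other $d\in T_l(x)$ has $u_l(d,p_k)<V_l(x)$. Force each such profile $(d,p_k)$ for time $\delta$, obtaining a table $x_\delta$. Fix $t'<t$. For small $\delta$, Lemma 2(b) applies to $x_\delta$ up to time $t'$, so
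$$R(x)\le O(\delta)+R(x_\delta^{p,t'}).$$
Let $\delta\to0$ and then $t'\to t$. $\square$

### 3.2 Convergence Analysis

The difficulty is that one player's improvement can set off a cascade of switches that ends at a lower potential. We show that losing potential in this way requires a moment when both players are tied. At that moment they can be returned to their starting profile at no resistance. We then show that such returns cannot be repeated without progress.

Write $y\preceq x$ if, for both $k$,
$$f_k(y)\le f_k(x)\quad\text{and}\quad\min\{y(d),f_k(y)\}=\min\{x(d),f_k(y)\}\ \text{ for all }d\in A_k.$$
This relation is reflexive, transitive and closed. Sliding from $x$ produces a table $y\preceq x$. So does waiting as in Lemma 3, which leaves both floors unchanged.

**Definition 4 (Anchored Table).** A table $x$ is *anchored at* $p\in T(x)$ if $f_k(x)\le u_k(p)$ for both $k$, with at least one inequality strict.

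Let $\rho(v)$ be the supremum of $R$ over the tables anchored at profiles of potential at least $v$.

**Lemma 4.** For every $x$ there is $y\preceq x$ with $R(y)\ge R(x)$ and $\phi(y)\ge\phi(x)$, such that $y$ is anchored at a leading profile or both players are tied in $y$. If $T_l(x)=\{d\}$ and $f_l(x)<\underline u(d)$ for some $l$, the first alternative can be arranged.

**Proof:** Let $\mathcal K=\{y\preceq x:R(y)\ge R(x)\}$. Under the additional hypothesis, also require $y(d)\ge\min\{x(d),\underline u(d)\}$. This bound exceeds $f_l(x)$, so it keeps player $l$ untied. In both cases $\mathcal K$ is compact, contains $x$, and is closed under sliding and under Lemma 3.

Choose $y\in\mathcal K$ maximizing $\phi$ and, subject to that, minimizing $f_1+f_2$. Let $p$ lead $y$. Suppose that $y$ is not anchored at $p$ and that at most one player is tied. Let $t\in[0,\infty]$ be largest with $p\in T(y^{p,t})$. The table $y'=y^{p,t}$ is also extremal in $\mathcal K$ and is led by $p$.

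If $u_k(p)=f_k(y)$ for both $k$, then $t=\infty$ and both players are tied in $y'$. Otherwise $t$ is finite, and some player $k$ with $u_k(p)<f_k(y)$ is tied in $y'$. The other player must be tied too, since otherwise sliding would lower $f_k$.

Thus $y'$ satisfies the second alternative. Under the additional hypothesis this is impossible, so $y$ was anchored. $\square$

**Lemma 5.** Let $d$ have the largest security level in $T_l(x)$, and suppose that $\underline u(d)\ge V_l(x)$. Then
$$R(x)\le\rho\Big(\min_{c\in T_k(x)}\Phi(d,c)\Big).$$

**Proof:** If $\underline u(d)>V_l(x)$, force a profile containing $d$ for time $\delta$. If equality holds, Assumption 2 shows that every other action in $T_l(x)$ has security level below $V_l(x)$. In that case, push each of those actions for time $\delta$.

For small $\delta$, the resulting table $x_\delta$ satisfies
$$T_l(x_\delta)=\{d\},\qquad f_l(x_\delta)<\underline u(d),\qquad T_k(x_\delta)\subseteq T_k(x).$$
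Apply the last statement of Lemma 4 to $x_\delta$ and let $\delta\to0$. $\square$

**Lemma 6.** Suppose that $R$ vanishes on all tables anchored at profiles of potential greater than $\Phi(a)$. If $x$ is anchored at $a$ and $R(x)>0$, then there are tables $x_n$ resting at $a$ with $x_n\to x^{a,\infty}$ and $R(x)\le\liminf_nR(x_n)$.

**Proof:** Name the players so that $f_j(x)<u_j(a)$. If $i$ is untied or $f_i(x)<u_i(a)$, Lemma 2(b) lets us replace $x$ by $x^{a,\infty}$. This table rests at $a$ when $f_i(x)<u_i(a)$. We may therefore assume that $i$ is tied and $V_i(x)=u_i(a)$.

Force $a$ for a small time $\delta$. This makes $j$ untied, leaves the entries of $i$ unchanged, and keeps the resistance positive.

Suppose that some $d\in T_i(x)\setminus\{a_i\}$ had $\underline u(d)\ge u_i(a)$. The inequality would be strict by Assumption 2. The action of largest security level in $T_i(x)$ would then improve on $a_i$ against $a_j$, and Lemma 5 would give zero resistance.

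Hence pushing lowers every $d\in T_i(x)\setminus\{a_i\}$. Push each of them for a time much smaller than $\delta$. Now both players are untied, $a$ is greedy, and both floors are strictly below the payoffs at $a$. Waiting forever gives a table resting at $a$. Let $\delta\to0$. $\square$

We need a penalty that strongly favors moving an entry below a payoff value. Let $U$ be the finite set of payoffs of both players, and define
$$\psi(v)=v+\sum_{u\in U}\Big(1-\sqrt{(u-v)_+}\Big),\qquad v\in[0,1].$$
This function is continuous, nonnegative and strictly increasing. For fixed $v$ and small $\delta>0$,
$$\psi(v+\delta)\le\psi(v)+O(\delta),\qquad\text{while}\qquad\psi(v-\delta)\le\psi(v)-\sqrt\delta\ \text{ if }v\in U.\tag{3}$$

**Proposition 1.** Every anchored table has zero resistance.

**Proof:** Suppose not. Choose $a$ of largest potential at which some table of positive resistance is anchored. By Lemma 6, some table resting at $a$ has positive resistance. If $a$ were an equilibrium, testing every other action would lead from that table to $x^a$, whose resistance is zero. So some player $i$ has an action $b$ with $u_i(b,a_j)>u_i(a)$.

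*Step 1: An extremal table.* Call all actions other than $a_i,b,a_j$ *passive*. Let $\mathcal P$ be the set of vectors $w$, indexed by passive actions, with $0\le w(d)<u_k(a)$ for $d\in A_k$. Extend $w$ to a table $x[w]$ by giving $a_i$ and $b$ the entry $u_i(a)$, and giving $a_j$ the entry $u_j(a)$. This table is anchored at $a$.

Lemma 6, followed by testing $b$ and upper semicontinuity, gives
$$R(y)\le R(x[w])\quad\text{if }y\text{ is anchored at }a\text{ and has passive part }w\in\mathcal P.\tag{4}$$
In particular, $R(x[w])>0$ for some $w$. Put
$$\Psi(w)=\sum_k\ \sum_{\text{passive }d\in A_k}\Big(\psi(w(d))+\frac1{u_k(a)-w(d)}\Big).$$
For small $\lambda>0$, the function $R(x[w])-\lambda\Psi(w)$ has a positive supremum on $\mathcal P$. The supremum is attained, since $R$ is upper semicontinuous and $\Psi$ has compact sublevel sets.

From now on, $w$ is a maximizer and $x^*=x[w]$. Then $R(x^*)>0$. Since $\Psi$ is strictly increasing, (4) yields
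$$R(y)<R(x^*)\quad\text{if }y\text{ is anchored at }a\text{ with passive part }w'\le w,\ w'\ne w.\tag{5}$$

*Step 2: Two properties of $w$.* We claim:

- **(P1)** $w(c)\le u_j(a_i,c)$ for every passive $c\in A_j$.
- **(P2)** If $d$ is passive and $w(d)\in U$, then $w(d)\le\underline u(d)$.

Suppose that (P1) fails at $c$. Take the tables $x_n\to x^*$ supplied by Lemma 6. In each, test $c$ until its entry is $u_j(a_i,c)$, and then test $b$ until its entry is $u_i(a)$. The limit is a table $x[w']$ with $R(x[w'])\ge R(x^*)$, contrary to (5).

Suppose that (P2) fails at $d$. Starting from $x^*$, push $d$ for a small time $\delta$. The other action in the forced profile is not $a_i$, by (P1). The result is therefore anchored at $a$, unless that other action is $b$ and its entry has risen.

In this exceptional case, $u_i(b,d)>u_i(a)$. Lemma 5 and $R(x^*)>0$ give $\underline u(b)<u_i(a)$. So pushing $b$ does not involve $d$, and pushing it for a time $O(\delta)$ brings its entry back below $u_i(a)$.

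In all cases we reach a table $y$ anchored at $a$ with $R(x^*)\le O(\delta)+R(y)$. Its passive part $w'$ lies in $\mathcal P$, and (3) gives
$$\Psi(w')\le\Psi(w)-\sqrt{\gamma\delta}+O(\delta)$$
for some $\gamma>0$. Together with (4), this contradicts the choice of $w$.

*Step 3: Floors cannot pass a passive entry.* Let $m_k$ be the largest passive entry of player $k$ in $w$, or $-\infty$ if there is none. Note that $m_j=f_j(x^*)$. Define
$$\mathcal Y=\{y\preceq x^*:\ R(y)\ge R(x^*),\ \phi(y)>\Phi(a)\}.$$
This set is compact, since $\phi$ takes finitely many values. It contains $x^*$ and is closed under sliding and under Lemma 3. By the choice of $a$, none of its members is anchored at a profile of potential greater than $\Phi(a)$.

Let $y\in\mathcal Y$. Lemma 4 gives $y'\preceq y$ in $\mathcal Y$ with both players tied. Thus $y'(d)=\min\{x^*(d),f_k(y')\}$ for every $d\in A_k$. It follows that $a\in T(y')$, that $y'$ is anchored at $a$, and that its passive part is at most $w$. By (5), its passive part equals $w$. Since $f_k(y)\ge f_k(y')$, we obtain
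$$f_i(y)\ge m_i\quad\text{and}\quad f_j(y)=m_j\qquad\text{for all }y\in\mathcal Y.\tag{6}$$
Consequently, if $k$ is tied in $y\in\mathcal Y$, then $T_k(y)$ consists of the non-passive actions of $k$ and its passive actions with $w(d)=f_k(y)$.

*Step 4: Turns.* Call $(y,q)$ a *turn of player $l$* if:

- $y\in\mathcal Y$, $q\in T(y)$ and $\Phi(q)>\Phi(a)$;
- player $l$ is tied and player $k$ is not;
- $u_l(q)<f_l(y)=m_l$.

Consider such a turn. No action in $T_l(y)$ has security level at least $m_l$. Indeed, any such action would improve on $q_l$ against $q_k$, and Lemma 5 would give $R(y)=0$. Since $T_l(y)$ contains a passive action with $w(d)=m_l$, property (P2) implies that $m_l\notin U$.

Let $p$ lead $y$. Sliding is excluded by (6), so $u_l(p)\ge m_l$, and hence $u_l(p)>m_l$. Because $p_k=q_k$, we have $\Phi(p)>\Phi(q)$. Because $y$ is not anchored at $p$, we have $u_k(p)<f_k(y)$.

Wait at $p$ until $k$ is tied, which takes a positive finite time. The resulting table $y'\in\mathcal Y$ has the same floors as $y$ and satisfies $p\in T(y')$. In it, player $k$ is tied and player $l$ is not.

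If $f_i(y)=m_i$, then $(y',p)$ is a turn of player $k$, again with $f_i=m_i$. Repeating would increase the potential forever. Hence no turn has $f_i=m_i$.

*Step 5: There is a turn with $f_i=m_i$.* The profile $(b,a_j)$ leads $x^*$, and $x^*$ is not anchored there. Thus $u_j(b,a_j)<m_j$, and waiting at this profile produces a turn of player $j$.

Step 4 then gives $y'\in\mathcal Y$ with $T(y')=\{a_i,b\}\times\{c\}$, where
$$u_j(b,c)>m_j\quad\text{and}\quad\Phi(b,c)>\Phi(a).$$
The action $c$ differs from $a_j$, so it is passive and $w(c)=m_j$. Since $m_j\notin U$, property (P1) gives $u_j(a_i,c)>m_j$. Therefore
$$\mu=\min\{y'(c),\,u_j(a_i,c),\,u_j(b,c)\}>m_j.$$

Among the tables $y\in\mathcal Y$ in which $i$ is tied and $y(c)\ge\mu$, choose one minimizing $f_i$. This set is compact and contains $y'$. We have $T_j(y)=\{c\}$.

Suppose that $f_i(y)>m_i$. Then $T_i(y)=\{a_i,b\}$, and a leading profile $p$ has $u_j(p)\ge\mu>f_j(y)$. As $y$ is not anchored at $p$, we get $u_i(p)<f_i(y)$. Sliding now lowers $f_i$ and preserves $y(c)\ge\mu$, a contradiction.

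Thus $f_i(y)=m_i$. Since $y$ is not anchored at $(b,c)$, we have $u_i(b,c)<m_i$. So $(y,(b,c))$ is a turn with $f_i=m_i$, contradicting Step 4. $\square$

To handle arbitrary tables, let
$$S(x)=\sum_k\Big(\sum_{d\in A_k}\psi(x(d))-\psi(V_k(x))\Big).$$
This continuous function sums $\psi$ over all order statistics of each player except the largest. Note that $y\preceq x$ implies $S(y)\le S(x)$.

**Lemma 7.** Let both players be tied in $x$. Then some $p\in T(x)$ satisfies $u_k(p)\ge V_k(x)$ for both $k$, or some table $y$ satisfies $R(y)\ge R(x)$ and $S(y)<S(x)$.

**Proof:** Suppose that neither holds. For small $t>0$, apply (2) to $\lceil t/\alpha\rceil$ quiet rounds, which play only profiles in $T(x)$. Passing to a subsequence, we obtain a table $y$ with $R(y)\ge R(x)$ and a limiting empirical distribution $\pi_t$ on $T(x)$. They satisfy
$$y(d)-x(d)=t\sum_{p:\,p_k=d}\pi_t(p)\big(u_k(p)-V_k(x)\big)+O(t^2),\qquad d\in T_k(x).$$

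A quiet round changes only a largest entry of each player, so it increases no other order statistic. Since $S(y)<S(x)$ is excluded, those order statistics are the same in $x$ and $y$. As $|T_k(x)|\ge2$ and the entries outside $T_k(x)$ are unchanged, this forces $y(d)\ge x(d)$ on $T_k(x)$. Letting $t\to0$ along a subsequence gives a distribution $\pi$ with
$$\sum_{p:\,p_k=d}\pi(p)\big(u_k(p)-V_k(x)\big)\ge0\qquad\text{for all }k\text{ and }d\in T_k(x).\tag{7}$$

By (7), the support of $\pi$ contains profiles at which some player $k$ earns at least $V_k(x)$. Let $p$ have the least potential among them, and say $u_2(p)\ge V_2(x)$. Then $u_1(p)<V_1(x)$, since the first alternative fails.

By (7), the support contains $q$ with $q_1=p_1$ and $u_1(q)>V_1(x)$. The first alternative fails at $q$ too, so $u_2(q)<V_2(x)\le u_2(p)$. Hence $\Phi(q)<\Phi(p)$, a contradiction. $\square$

**Proposition 2.** The resistance vanishes on $X$.

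**Proof:** Otherwise, for small $\lambda>0$, the function $R-\lambda S$ attains a positive maximum at some $x$. By Lemma 4 and Proposition 1, we may assume that both players are tied in $x$. Lemma 7 then gives $p\in T(x)$ with $u_k(p)\ge V_k(x)$ for both $k$. Since $x$ is not anchored, both are equalities. In particular, $V_1(x)\in U$.

By Lemma 5 and Proposition 1, every action in $T_1(x)$ has security level below $V_1(x)$. Push each of them for a small time $\delta$. The floor of player 1 falls by at least $\gamma\delta$, and every order statistic changes by $O(\delta)$. By (3), $S$ falls by at least $\sqrt{\gamma\delta}-O(\delta)$, whereas $R$ falls by at most $O(\delta)$. This contradicts maximality. $\square$

**Theorem 1.** Consider a two-player game satisfying Assumptions 1 and 2, with payoffs in $(0,1)$. For every $\theta>0$ there is $\delta_0>0$ such that the following hold whenever $\alpha,\varepsilon<\delta_0$.

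1. From every table in $X$, the expected time to reach $G$ is at most $\varepsilon^{-\theta/\alpha}$.
2. From every real initial table, almost surely,
$$\operatorname{freq}\big(g(Q^n)\text{ is not a Nash equilibrium}\big)\le\varepsilon^{\Delta/(7\alpha)}.$$

**Proof:** We may assume that $\theta\le\Delta/50$. Proposition 2 and compactness give $\sup_XR_{\alpha,\varepsilon}\to0$ as $(\alpha,\varepsilon)\to(0,0)$. For small parameters, the first hypothesis of Lemma 1 therefore holds with $h=\varepsilon^{\theta/(2\alpha)}$, and $1/(\varepsilon h)\le\varepsilon^{-\theta/\alpha}$.

Now start within $\Delta/8$ of $x^z$, and fix $d\in A_k$. Let $\xi_s$ indicate that player $l$ explores on the $s$th occasion when $d$ is played. The players randomize independently in each round, so the $\xi_s$ are independent Bernoulli$(\varepsilon)$ variables. Put
$$Y_n=\alpha\sum_{s=1}^n(1-\alpha)^{n-s}\xi_s.$$
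The greedy profile is $z$ until the table leaves the ball of radius $\Delta/3$ around $x^z$. Up to and including that exit, the entry of $d$ after $n$ plays is within $\Delta/8+Y_n$ of $x^z(d)$.

For $v\in[0,1]$, convexity gives $1+\varepsilon(\varepsilon^{-v}-1)\le e^v$. Hence $\mathbb E\,\varepsilon^{-Y_n/\alpha}\le e^{1/\alpha}$, and
$$\Pr(Y_n\ge\Delta/5)\le\big(e\,\varepsilon^{\Delta/5}\big)^{1/\alpha}.$$
Since $1/8+1/5<1/3$, a union bound over $d$ and $n$ verifies the second hypothesis of Lemma 1 with $m=\lceil\varepsilon^{-\Delta/(6\alpha)}\rceil$, for small parameters. That lemma gives the first claim. It also bounds the frequency outside $G'$ by
$$2\varepsilon^{(\Delta/6-\theta)/\alpha}\le\varepsilon^{\Delta/(7\alpha)}.\qquad\square$$

## 4 Case Study: A Three-Player Potential Game

In Section 3, one player held its action while the other searched, and the search produced a unilateral improvement. With three players, two can change together while the third holds. We now show that this can keep IQL away from equilibrium.

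### 4.1 Game Formulation

Let $A_1=A_2=\{0,1\}$ and $A_3=\{0,1,2\}$, and write profiles as strings $a_1a_2a_3$. Let $K$ be sufficiently large, and let $M\ge K^2$ be chosen later. The reference game is as follows.

| $a$ | $\Phi$ | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|---|
| 000 | $0$ | $0$ | $0$ | $0$ |
| 100 | $-2$ | $-2$ | $0$ | $0$ |
| 010 | $-K^2$ | $-K^4$ | $-K^2$ | $0$ |
| 110 | $4$ | $-K^4+K^2+4$ | $6$ | $0$ |
| 001 | $1$ | $K^3-1$ | $0$ | $1$ |
| 101 | $-3$ | $K^3-5$ | $0$ | $-1$ |
| 011 | $2$ | $K^3$ | $1$ | $K^2+2$ |
| 111 | $3$ | $K^3+1$ | $6$ | $-1$ |
| 002 | $-3$ | $0$ | $0$ | $-3$ |
| 102 | $-3$ | $0$ | $0$ | $-1$ |
| 012 | $-M-3$ | $0$ | $-M$ | $K^2-M-3$ |
| 112 | $-M-3$ | $0$ | $-M$ | $-M-7$ |

Direct subtraction shows that $\Phi$ is an exact potential. Its unique maximizer is $z=110$. At every other profile, some player gains at least $1$ by deviating.

Put $\sigma=K^{-3}$. Let $\Gamma(K,M)$ be the open set of games whose payoffs all differ from those above by less than $\sigma$. In each of them, $z$ is the only pure equilibrium, and it is strict. The set contains exact potential games satisfying Assumption 2, obtained by adding the same small generic function to all three payoffs. We fix any game in $\Gamma(K,M)$.

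Informally, exploration moves the players along the improvement path
$$000\to001\to011\to111\to110.$$
The last move sharply lowers both payoffs available to player 1, who starts alternating between its actions. The resulting plays of $010$ drive player 2 back to action $0$ before player 1 has adjusted its values. Action $2$ of player 3 makes it easy to enter this cycle from any table.

### 4.2 Learning Process

Write $(v_0,v_1)$, $(r_0,r_1)$ and $(s_0,s_1,s_2)$ for the entries of the three players. In this section, $X$ is the set of tables such that:

- each entry is within $\sigma$ of the interval spanned by the reference payoffs of its action;
- $v_0<u_1(011)$.

The process cannot leave $X$, since $u_1(011)$ is the largest payoff of action $0$ of player 1. It enters $X$ almost surely, because every action is played infinitely often and arbitrarily long runs of $010$ occur. On $X$ we have $|r_0|,|s_0|\le\sigma$ and $s_2\le-1+\sigma$, so action $2$ is never greedy.

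Let $\kappa_1=150/K^2$, $\kappa_2=10K^2$ and $\kappa_3=200K^2$, and define
$$D=\kappa_1(v_1-v_0+\sigma)_++\kappa_2(r_1+2\sigma)_++\kappa_3\log\big(1+(s_1+2\sigma)_+\big),$$
$$Z=\big(\min\{v_0-v_1,\ s_1-s_0\}\big)_+.$$

There is a constant $C_0\ge1$, depending on $K$ but not on $M$, with two properties on $X$. First, $|v_0-D|\le C_0$. Second, any round lowers each of $v_0-D$ and $Z$ by at most $C_0\alpha$. Indeed, $M$ affects these expressions only through $r_1$, and $(r_1+2\sigma)_+$ is at most $7$ and rises by at most $7\alpha$ in a round.

Our Lyapunov function is
$$W=v_0-D+4C_0Z.$$
Any round lowers $W$ by at most $C_1\alpha$, where $C_1=C_0(1+4C_0)$. Redefine
$$G=\{x\in X:W>-1/2\},\qquad G'=\{x\in X:W\ge-1\}.$$
In the remaining lemmas, $\alpha$ and $\varepsilon$ are sufficiently small in terms of $K$ and $M$.

**Lemma 8.** Suppose that a table in $X$ has $W\le-1/2$, and that $W\ge-1$ or $v_0\ge-1$. Then a quiet round raises $W$ by at least $\kappa_1\alpha/2$.

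**Proof:** First let the greedy profile be $001$ or $011$. Both differences in the definition of $Z$ are then nonnegative. Since $W<0$, we have $Z\le1/4$ and
$$v_1\le v_0\le D\le\kappa_1\sigma+7\kappa_2+\kappa_3\log(K^2+4)\le K^3/2.$$
The round multiplies the two differences by $1-\alpha$ and adds $\alpha(u_1-v_1)$ and $\alpha(u_3-s_0)$, respectively. Both additions are at least $3\alpha/4$. So $Z$ rises by at least $\alpha/2$, and $W$ rises by at least $C_0\alpha$.

For every other greedy profile, $Z=0$. Thus $Z$ cannot fall, and $v_0\ge W$. Under either hypothesis, $v_0\ge-1$. If a player's greedy action is $1$, the argument of its positive part in $D$ is at least $\sigma$. Since $\alpha$ is small, that argument stays positive after the round. There are five cases.

- *Profile 000.* Here $D\le(\kappa_1+3\kappa_2+3\kappa_3)\sigma\le1/8$, so $v_0\le-3/8$. The entry $v_0$ rises by at least $\alpha/4$, and $D$ does not rise.
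- *Profile 100.* The entry $v_1\ge-1$ falls by at least $\alpha/2$. So $W$ rises by at least $\kappa_1\alpha/2$.
- *Profile 110.* The entry $v_1\ge-1$ falls by at least $K^4\alpha/2$, and $r_1$ rises by at most $7\alpha$. So $W$ rises by at least $(75K^2-70K^2)\alpha$.
- *Profile 010.* The entry $v_0$ falls by at most $2K^4\alpha$. Including its effect on $D$, this lowers $W$ by at most $4K^4\alpha$. The entry $r_1\ge-\sigma$ falls by at least $K^2\alpha/2$, which raises $W$ by at least $5K^4\alpha$.
- *Profiles 101 and 111.* The entry $v_1\ge-1$ rises by at most $2K^3\alpha$, and $r_1$ by at most $7\alpha$. The quantity $1+s_1+2\sigma$ falls by at least $\alpha(1+s_1-\sigma)$, so its logarithm falls by at least $\alpha/2$. Thus $W$ rises by at least $(100K^2-70K^2-300K)\alpha$.

For large $K$, every gain is at least $\kappa_1\alpha/2$. $\square$

**Lemma 9.** From any table in $G$, the probability of leaving $G'$ within $n$ rounds is at most $(n+1)\,\varepsilon^{1/(8C_1\alpha)}$.

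**Proof:** Put $F=\varepsilon^{W/(2C_1\alpha)}$. On $G'\setminus G$, Lemma 8 shows that one round multiplies $F$, in expectation, by at most
$$\varepsilon^{\kappa_1/(4C_1)}+3\varepsilon\cdot\varepsilon^{-1/2}\le1.$$
On $G$, and one round after a visit to $G$, we have $W\ge-3/4$ and hence $F\le\varepsilon^{-3/(8C_1\alpha)}$.

Stop the process when it leaves $G'$. The expectation of $F$ after $n$ rounds is then at most $(n+1)\varepsilon^{-3/(8C_1\alpha)}$. Outside $G'$ we have $F\ge\varepsilon^{-1/(2C_1\alpha)}$, so Markov's inequality gives the claim. $\square$

**Lemma 10.** Let $\tau$ be the hitting time of $G$. For every $x\in X$,
$$\mathbb E_x(1-\varepsilon)^\tau\ge\varepsilon^{60/(M\alpha)}.$$

**Proof:** We describe an event in three stages and bound its weight.

First, players 2 and 3 explore and draw actions $1$ and $2$ for $\lceil16/(M\alpha)\rceil$ rounds. While $r_1\ge-1$, each round lowers $r_1$ by at least $M\alpha/2$. So $r_1<-1$ at the end. Each round has weight $(1-\varepsilon)\varepsilon^2/6\ge\varepsilon^3$, and the stage has weight at least $\varepsilon^{51/(M\alpha)}$.

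Second, in each of the next $\lceil\log(2K^4)/\alpha\rceil$ rounds that are not quiet, player 1 alone explores and draws $0$. Each such round, together with the quiet rounds preceding it, has weight at least $(1-\varepsilon)^3/8$. Player 2 plays $0$ throughout, so action $0$ of player 1 always earns at least $-\sigma$. Hence $v_0\ge-1$ at the end.

Third, let the rounds be quiet. Player 2 still plays $0$, so $v_0\ge-1$ persists. Since $W\ge-C_0$, Lemma 8 shows that $G$ is reached within $O(1/\alpha)$ rounds.

The last two stages have weight at least $e^{-C/\alpha}$, where $C$ depends only on $K$. For small $\varepsilon$, this is at least $\varepsilon^{9/(M\alpha)}$. $\square$

Call a round *regular* if it is quiet and begins in $G'$. In a regular round whose profile is neither $001$ nor $011$, we have $Z=0$ and hence $v_0\ge-1$. In particular, $v_1\ge-1$ whenever player 1 plays $1$ in a regular round. This gives the following facts about regular rounds:
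$$v_1\text{ falls by at least }K^4\alpha/2\text{ at }110;\quad\text{it rises only at }101\text{ and }111,\text{ by at most }2K^3\alpha.\tag{8}$$

**Lemma 11.** A run of consecutive regular rounds contains $O(\alpha^{-2})$ plays of $110$, with a constant depending only on $K$.

**Proof:** A play of $011$ raises $v_0$ and leaves $r_1>r_0$ and $s_1>s_0$. It is therefore repeated for the rest of the run. So we may assume that the run contains no $011$.

Split the plays of $110$ into groups, separated by plays of $001$. From the first to the last play of a group, $s_1$ never rises. It falls by at least $\alpha/2$ at each play of $101$ or $111$, so there are $O(1/\alpha)$ such plays. By (8) and the boundedness of $v_1$, the group has size $O(1/\alpha)$.

After a play of $110$, we have $r_1>r_0$ until $010$ is played. Thus a play of $010$ occurs between each group and the next $001$.

Initially $v_0<u_1(001)+2$. While $v_0\ge u_1(001)$, this entry never rises, and each play of $010$ lowers it by at least $\alpha$. After $O(1/\alpha)$ groups, we therefore have $v_0<u_1(001)$, and this inequality persists. From then on, a play of $001$ leaves $v_0>v_1$ and $s_1>s_0$, so it can only be followed by $001$. No further group occurs. $\square$

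**Theorem 2.** For every sufficiently large $K$, there are $M$, $C$ and $\delta_0>0$ with the following property. In every game of $\Gamma(K,M)$, for all $\alpha,\varepsilon<\delta_0$ and every real initial table, almost surely,
$$\operatorname{freq}\big(g(Q^n)\text{ is a Nash equilibrium}\big)\le\min\Big\{\frac4K+20\varepsilon,\ \frac{C\varepsilon}{\alpha^2}\Big\}.$$

**Proof:** Since $C_1$ does not depend on $M$, we can take $M=\max\{K^2,6000C_1\}$. By Lemmas 9 and 10, Lemma 1 applies with
$$h=\varepsilon^{1/(100C_1\alpha)},\qquad m=\big\lceil\varepsilon^{-1/(10C_1\alpha)}\big\rceil.$$
For small parameters, it gives $\operatorname{freq}(Q^n\notin G')\le\varepsilon$. Irregular rounds therefore have frequency at most $4\varepsilon$.

On $X$, the entry $v_1$ is bounded, and any round raises it by at most $2K^4\alpha$. Summing its increments and using (8), we obtain
$$\frac{K^4}2\operatorname{freq}(\text{round }n\text{ is regular and plays }110)\le2K^3+8K^4\varepsilon.$$
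Adding the irregular rounds gives the first bound.

Maximal runs of regular rounds are separated by irregular rounds, so they begin with frequency at most $4\varepsilon$. Lemma 11 gives the second bound. $\square$

Whenever the greedy profile is not $z$, some player gains at least $1-2\sigma$ by deviating from it. For small $\varepsilon$, the $\varepsilon$-greedy strategies used in those rounds are therefore not a $\tfrac12$-approximate mixed equilibrium either.

The bounds extend to exact potential games with any $N>3$. It suffices to add players whose payoffs depend only on their own actions and who affect nobody else.

## 5 Conclusion

In Section 3 we showed that two ordinary Q-learners need no modification to spend almost all their time at equilibrium in a generic potential game. With the undiscounted update and small parameters, non-equilibrium cycles occupy a vanishing share of the long run, whatever the relative sizes of $\alpha$ and $\varepsilon$. The proof uses compactness, so it gives no explicit value of $\delta_0$, and it does not give a polynomial bound on the time to reach equilibrium.

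In Section 4 we showed that this guarantee ends at two players. An exact potential, generic payoffs and a unique strict equilibrium do not suffice for three. Potential games thus separate IQL from log-linear learning, which selects that equilibrium in the same game.

## References

Arslan, G. and Yüksel, S. (2017). Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62(4).

Banchio, M. and Mantegazza, G. (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 5(3).

Carissimo, C., Nagler, J., and Nax, H. (2025). Cycles and collusion in congestion games under Q-learning. arXiv:2502.18984.

Claus, C. and Boutilier, C. (1998). The dynamics of reinforcement learning in cooperative multiagent systems. In *AAAI*.

Coucheney, P., Gaujal, B., and Mertikopoulos, P. (2015). Penalty-regulated dynamics and robust learning procedures in games. *Mathematics of Operations Research*, 40(3).

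Dolgopolov, A. (2024). Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior*, 144.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*, 47(2).

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies*, 67(1).

Leslie, D. S. and Collins, E. J. (2005). Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 44(2).

Marden, J. R. and Shamma, J. S. (2012). Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, 75(2).

Martucci, G., Meylahn, J. M., Arslan, G., and Yüksel, S. (2026). Soft decentralized expected SARSA: Equilibrium selection via gradual adaptation. arXiv:2611.33228.

Monderer, D. and Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*, 14(1).

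Waltman, L. and Kaymak, U. (2007). A theoretical analysis of cooperative behavior in multi-agent Q-learning. In *IEEE International Symposium on Approximate Dynamic Programming and Reinforcement Learning*.

Wunder, M., Littman, M., and Babes, M. (2010). Classes of multiagent Q-learning dynamics with ε-greedy exploration. In *ICML*.

Xu, Z. and Zhao, W. (2026). Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147, version of August 2026.

Yongacoglu, B., Arslan, G., and Yüksel, S. (2023). Unsynchronized decentralized Q-learning: Two timescale analysis by persistence. arXiv:2308.03239.

Young, H. P. (1993). The evolution of conventions. *Econometrica*, 61(1).
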